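# THE SAMPLED DIRICHLET ENERGY IN STRONG FORM — A SHARP THRESHOLD AND A SPURIOUS POTENTIAL FOR QUASI-UNIFORM MODEL CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Monte Carlo method of Eigel, Schneider, Trunschke and Wolf offers two losses for the Dirichlet energy of an elliptic operator $L$. The gradient form is known to be stable on $n$-dimensional spaces with $O(n\log n)$ weighted samples. We determine the sample complexity of the strong form $\frac12\Phi L\Phi-f\Phi$ for quasi-uniform linear model classes on a fixed bounded domain in $\mathbb R^d$. For sampling densities bounded from below, stability has a sharp threshold of order $n^{1+2/d}$ with an explicit constant. At any fixed multiple above the threshold, the minimizer approximates the solution of a different equation, $(L-W)U=f$, with an explicit potential $W$. We also identify the optimal density and, for solutions that are nonzero almost everywhere, the threshold for quasi-optimality. For Laplace eigenfunctions the optimal density tends to the normalized torsion function. No density at all yields a restricted isometry with constant $1/2$, with high probability, from $o(n^{1+2/d})$ samples.

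## 1. Introduction

Eigel, Schneider, Trunschke and Wolf [1] solve PDEs by minimizing a Monte Carlo approximation of a cost functional. Their Corollary 4.22, combined with Hoeffding's inequality, gives quasi-optimality once the sample size $N$ is at least of order $\mathcal E_{\rm best}^{-4}$, where $\mathcal E_{\rm best}$ is the best approximation error. They ask whether this can be improved for noise-free data, and propose a restricted isometry property (RIP) and importance sampling as tools.

This article answers the question for one of their cost functionals. In [1, Section 3.2(c)] the Dirichlet energy is written with the *strong loss* $\frac12\Phi L\Phi-f\Phi$ and with the *gradient loss*, which is $\frac12|\nabla\Phi|^2-f\Phi$ for $L=-\Delta$. The authors remark that the two empirical functionals differ, without quantifying the difference.

For a model class with energy-orthonormal basis $e_1,\dots,e_n$ and a sampling density $\rho$, the difference is governed by

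$$\kappa=\sum_{j=1}^n(Le_j)^2\qquad\text{and}\qquad W=\frac{\kappa}{4N\rho}.$$

For quasi-uniform classes and densities bounded from below, we prove the following as $n\to\infty$.

- The strong empirical functional changes from unbounded below to strictly convex at the sample size $N_c\asymp n^{1+2/d}$ at which $L-W$ becomes positive (Theorem 4.1).
- The infimum of $N_c$ over all densities is $\frac14\int\sqrt\kappa\,L^{-1}\sqrt\kappa$ (Proposition 3.3).
- Above the threshold, the minimizer follows $(L-W)^{-1}f$ (Theorem 4.3). The sampled Rayleigh–Ritz values follow the eigenvalues of $L-W$ (Theorem 5.2).
- If the solution is nonzero almost everywhere, quasi-optimality has a sharp threshold of order $n^{1+2/d}\mathcal E_{\rm best}^{-2}$ (Corollary 4.4).

For the RIP, the lower bound of order $n^{1+2/d}$ holds for every density (Theorem 4.7). For hyperbolic crosses it becomes $n^3$ up to logarithms, in every fixed dimension (Corollary 5.3).

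As an illustration, take $-u''=\sin x$ on $(0,\pi)$ with Dirichlet conditions, $n$ sine modes and uniform samples. The threshold is asymptotic to $n^3/12$. With $n^3/6$ exact samples, the minimizer converges in $L^2$, in probability, to $2\sin x$, which is twice the true solution.

The stability theory for sampled least squares is due to Cohen, Davenport and Leviatan [2] and Cohen and Migliorati [3]. It was extended to seminorms and nonlinear classes in [4, 5]. It uses the fact that each sample contributes a positive semidefinite matrix, which is true for the gradient loss and false for the strong loss. Fast rates for the gradient loss were derived in [6]. Possible ill-posedness of sampled neural energies is discussed in [7, 8]. Katende [9] bounds the Rademacher complexity of strong residual losses from below in terms of the scale of an oscillating coefficient. The effect studied here already occurs for constant coefficients.

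The closest qualitative precedent is in quantum Monte Carlo. There the poor behaviour of the energy on a fixed sample motivated variance minimization [10] and nonsymmetric matrix estimators [11]. The generation of a deterministic potential by rapid oscillations is known from homogenization, see Bal [12] and, for perforated domains, Cioranescu and Murat [13]. To our knowledge, the threshold, the limit equation and the optimal density for the strong loss are new.

Section 2 fixes the setting, and Section 3 treats model classes and densities. Section 4 contains the main analysis, which Section 5 applies to three problems. Section 6 discusses the scope of the results.

## 2. Variational Setting

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $L=-\nabla\cdot A\nabla+q$. Here $A$ is bounded, symmetric and uniformly positive definite, and $0\le q\in L^\infty(D)$. We equip $\mathcal V=H_0^1(D)$ with

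$$(v,w)=\int_D A\nabla v\cdot\nabla w+qvw,\qquad \|v\|^2=(v,v),$$

and write $\|\cdot\|_r$ for the norm of $L^r(D)$. The Dirichlet eigenvalues of $L$ satisfy $\lambda_j\asymp j^{2/d}$. The $L^2$-normalized eigenfunctions are denoted by $\varphi_j$, with $\varphi_1>0$.

Fix $f\in L^2(D)$. The solution $\Phi^*=L^{-1}f$ minimizes $\mathcal J(\Phi)=\frac12\|\Phi\|^2-\int f\Phi$. A *model class* is a subspace $\mathcal M\subset\mathcal V$ of finite dimension $n$ whose elements satisfy $v,Lv\in L^\infty(D)$. Let $R$ be the orthogonal projection onto $\mathcal M$, so that $\mathcal E_{\rm best}=\|\Phi^*-R\Phi^*\|$.

A *density* is a probability density $\rho$ on $D$ that is positive almost everywhere. For independent samples $x^1,\dots,x^N$ with this density, define

$$\mathcal J_N(\Phi)=\frac1N\sum_{i=1}^N\frac{\frac12\Phi(x^i)L\Phi(x^i)-f(x^i)\Phi(x^i)}{\rho(x^i)}.$$

Then $\mathbb E\mathcal J_N=\mathcal J$ on $\mathcal M$. For uniform $\rho$ this is the strong functional of [1], up to a constant factor. If $\mathcal J_N$ has a unique minimizer on $\mathcal M$, we call it $\Phi_N$ and put $\mathcal E_{\rm norm}=\|\Phi^*-\Phi_N\|$.

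For almost every $x$, define $a_x,b_x\in\mathcal M$ by $(a_x,v)=v(x)$ and $(b_x,v)=Lv(x)$. Thus $\kappa(x)=\|b_x\|^2$. Put

$$Sv=\frac1N\sum_i\frac{v(x^i)}{\rho(x^i)}b_{x^i},\qquad H=\tfrac12(S+S^*),\qquad F=\frac1N\sum_i\frac{f(x^i)}{\rho(x^i)}a_{x^i}.$$

Then $\mathbb ES=I$, $\mathbb EF=R\Phi^*$ and

$$\mathcal J_N(\Phi)=\tfrac12(H\Phi,\Phi)-(F,\Phi).$$

The *RIP constant* is $\delta=\|H-I\|$. A unique minimizer exists exactly when $H$ is positive definite. This is impossible for $N<n$, since then some nonzero $v\in\mathcal M$ vanishes at all samples.

**Remark 2.1.** For the gradient loss, the Hessian is an average of operators $G_x/\rho(x)$ with $G_x\succeq0$ and $\int G_x\,dx=I$. Any density with $\rho(x)\ge\operatorname{tr}G_x/(2n)$ bounds their norms by $2n$. The matrix Chernoff inequality then gives RIP constant at most $1/2$, with high probability, from $O(n\log n)$ samples. This is the argument of [3].

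## 3. Model Classes and Sampling Densities

We consider a sequence of classes $\mathcal M=\mathcal M_h$ with $h\to0$. Both $N$ and $\rho$ may depend on $h$. The following assumptions are used, with $C_0,\eta>0$ independent of $h$.

- **Approximation:** For all $w\in\mathcal V$ with $Lw\in L^2$,
$$\|w-Rw\|\le C_0h\|Lw\|_2.\tag{A1}$$
- **Inverse inequalities:** For all $v\in\mathcal M$,
$$\|v\|_\infty\le C_0h^{-d/2}\|v\|_2,\quad\|Lv\|_2\le C_0h^{-1}\|v\|,\quad\|Lv\|_\infty\le C_0h^{-1-d/2}\|v\|.\tag{A2}$$
- **Density bounded from below:**
$$\rho\ge\eta\quad\text{almost everywhere}.\tag{A3}$$

Classes satisfying (A1) and (A2) are called *quasi-uniform*. All estimates are meant for small $h$, and implied constants do not depend on $h$ or $N$. A random number, vector or operator is $o_P(s)$ if its norm divided by $s$ tends to zero in probability. The notation $O_P(s)$ is analogous.

### 3.1. Model classes

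**Example 3.1.** The following classes are quasi-uniform.

(i) Tensor product $C^1$ splines of fixed degree at least two on uniform grids in a box, with zero boundary values, if $A$ is Lipschitz. This follows from $H^2$ regularity and the standard direct and inverse estimates.

(ii) The spaces $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ for $L=-\Delta$, with $h=\lambda_n^{-1/2}$. The $L^2$ estimates are immediate. Domination by the free heat kernel gives $\sum_{j\le n}\varphi_j^2\le e(\lambda_n/4\pi)^{d/2}$, which yields the $L^\infty$ estimates because $L\mathcal M=\mathcal M$.

Choose the orthonormal basis $e_1,\dots,e_n$ of $\mathcal M$ to be orthogonal also in $L^2$, with $\|e_j\|_2$ nonincreasing. The min–max principle gives $\|e_j\|_2^2\le1/\lambda_j$. Let $\Pi_m$ project $\mathcal M$ onto $\operatorname{span}\{e_1,\dots,e_m\}$, and let $\Pi_m^\perp=I-\Pi_m$. With (A2) we obtain

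$$\|\Pi_m^\perp v\|_2\lesssim m^{-1/d}\|v\|,\quad \|\Pi_m^\perp a_x\|\lesssim h^{-d/2}m^{-1/d},\quad\|a_x\|\lesssim h^{-d/2},\quad\kappa\lesssim h^{-d-2}.\tag{1}$$

By duality, (A1) implies

$$\|w-Rw\|_2\le C_0h\|w-Rw\|\qquad(w\in\mathcal V).\tag{2}$$

**Lemma 3.2.** *Assume (A1) and (A2). Then $n\asymp h^{-d}$. For every fixed $w\in L^2(D)$ that is nonzero almost everywhere,*

$$\int_D\sqrt\kappa\,|w|\asymp h^{-1-d/2}.$$

*Proof.* The squares of an $L^2$-orthonormal basis of $\mathcal M$ sum to at most $C_0^2h^{-d}$, so $n\lesssim h^{-d}$. Some nonzero element of $\operatorname{span}\{\varphi_1,\dots,\varphi_{n+1}\}$ is orthogonal to $\mathcal M$. Inserting it in (A1) gives $1\le C_0h\lambda_{n+1}^{1/2}$, so $n\gtrsim h^{-d}$.

With $m=\lfloor n/2\rfloor$, (1) yields

$$n-m=\int_D\sum_{j>m}e_jLe_j\le\int_D\|\Pi_m^\perp a_x\|\sqrt{\kappa(x)}\,dx\lesssim h^{1-d/2}\int_D\sqrt\kappa .$$

Hence $\int\sqrt\kappa\gtrsim h^{-1-d/2}$. Since $\sqrt\kappa\lesssim h^{-1-d/2}$, the set $\{|w|<\tau\}$ carries at most half of this integral for a small fixed $\tau>0$. This proves the lower bound. The upper bound follows from (1). □

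### 3.2. Sampling densities

The *critical sample size* of $\rho$ is

$$N_c(\rho)=\frac14\sup_{v\in\mathcal V,\ \|v\|=1}\int_D\frac{\kappa v^2}{\rho}.$$

The form of $L-W$ is coercive on $\mathcal V$ exactly when $N>N_c(\rho)$. Further, define

$$\zeta=L^{-1}\sqrt\kappa,\qquad N_*=\frac14\|\zeta\|^2=\frac14\int_D\sqrt\kappa\,\zeta,\qquad\rho_*=\frac{\sqrt\kappa\,\zeta}{4N_*}.$$

The maximum principle gives $\zeta>0$. So $\rho_*$ is nonnegative and has integral one.

**Proposition 3.3.** *Every density satisfies*

$$N_c(\rho)\ge N_*\big(1+\|\rho-\rho_*\|_1^2\big).$$

*For $0<\theta<1$, the density $\rho_\theta=(1-\theta)\rho_*+\theta/|D|$ satisfies (A3) and $N_c(\rho_\theta)\le N_*/(1-\theta)$. Under (A1) and (A2), $N_*\asymp h^{-d-2}$. If (A3) also holds, then $N_c(\rho)\asymp h^{-d-2}$.*

*Proof.* Testing with $\zeta/\|\zeta\|$ gives

$$N_c(\rho)\ge N_*\int\frac{\rho_*^2}{\rho}=N_*\Big(1+\int\frac{(\rho-\rho_*)^2}{\rho}\Big).$$

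The first claim follows by Cauchy–Schwarz.

For the second we use Picone's classical argument. Let $v\in C_c^\infty(D)$ and $s>0$, and test $L\zeta=\sqrt\kappa$ with $v^2/(\zeta+s)$. With $z=v\nabla\zeta/(\zeta+s)$,

$$\int\frac{\sqrt\kappa\,v^2}{\zeta+s}=\int 2Az\cdot\nabla v-Az\cdot z+\frac{q\zeta v^2}{\zeta+s}\le\|v\|^2.$$

By density and Fatou's lemma, $\int\sqrt\kappa\,v^2/\zeta\le\|v\|^2$ on $\mathcal V$. It remains to note that $\kappa/\rho_\theta\le4N_*(1-\theta)^{-1}\sqrt\kappa/\zeta$.

Finally, $\|\zeta\|\ge\|\varphi_1\|^{-1}\int\sqrt\kappa\,\varphi_1\gtrsim h^{-1-d/2}$ by Lemma 3.2. The upper bounds for $N_*$ and $N_c$ follow from (1). □

## 4. Convergence Analysis

Whenever (A1)–(A3) hold, we write $N_c=N_c(\rho)$ and

$$t=\sqrt{N_c/N}.$$

Then $t^2\asymp h^{-d-2}/N$ and $\|W\|_\infty\lesssim t^2$. If $N\ge n$, then also $ht\lesssim1$.

### 4.1. Stability

**Theorem 4.1.** *Assume (A1)–(A3) and $N\ge n$. Then*

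$$\lambda_{\min}(H)=1-t+o_P(t),\qquad\lambda_{\max}(H)=1+t+o_P(t).$$

*In particular, $\delta/t\to1$ in probability. For fixed $\varepsilon\in(0,1)$, the following hold with probability tending to one.*

1. *If $N\ge(1+\varepsilon)N_c$, then $\mathcal J_N$ has a unique minimizer on $\mathcal M$.*
2. *If $N\le(1-\varepsilon)N_c$, then $\inf_{\mathcal M}\mathcal J_N=-\infty$.*

The proof rests on the next lemma. It says that, to leading order, the sampling error maps low frequencies to high ones and has a deterministic Gram operator. Fix $m=\lceil h^{-1/4}\rceil$ and $\Pi=\Pi_m$, and define operators on $\mathcal M$ by

$$Z=S-I,\qquad T=\tfrac12\Pi^\perp Z\Pi,\qquad(Kv,w)=\int_DWvw .$$

Note that $T^2=0$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1,*

$$H=I+T+T^*+o_P(t),\qquad T^*T=K+o_P(t^2),\qquad\|T\|=t+o_P(t).$$

*Proof.* *Step 1: high frequencies.* We use the matrix Bernstein inequality [14, Theorem 6.1.1]. If $X_i$ are independent centered $n\times n$ matrices with $\|X_i\|\le B$, and both $\|\sum\mathbb EX_i^*X_i\|$ and $\|\sum\mathbb EX_iX_i^*\|$ are at most $\sigma^2$, then

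$$\mathbb E\Big\|\sum X_i\Big\|\le\sigma\sqrt{2\log(2n)}+\tfrac13B\log(2n).$$

The operator $Z\Pi^\perp$ is the centered average of $N$ independent copies of $Y:v\mapsto(\Pi^\perp v)(x)\,b_x/\rho(x)$. By (1), $\|Y\|\lesssim h^{-d-1}m^{-1/d}$. For a unit vector $v$, both

$$\mathbb E\|Yv\|^2=\int\frac{\kappa(\Pi^\perp v)^2}{\rho}\qquad\text{and}\qquad\mathbb E\|Y^*v\|^2=\int\frac{\|\Pi^\perp a_x\|^2(Lv)^2}{\rho}$$

are $O(h^{-d-2}m^{-2/d})$. Centering only decreases these second moments. Therefore

$$\mathbb E\|Z\Pi^\perp\|\lesssim m^{-1/d}(t+ht^2)\log(1/h)=o(t).\tag{3}$$

*Step 2: moments.* Hölder's inequality and the embedding $\mathcal V\subset L^{2d/(d-1)}$, read as $L^\infty$ for $d=1$, give

$$\|vg\|_2\lesssim\|v\|\,\|g\|_{2d}\le\|v\|\,\|g\|_2^{1/d}\|g\|_\infty^{1-1/d}.$$

For unit vectors $v,w\in\mathcal M$, (A2) thus yields

$$\int v^4\lesssim h^{1-d},\qquad\int v^2(Lw)^2\lesssim h^{-d-1}.$$

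Write $Ze_j=\frac1N\sum_i\xi_i^j$ with the centered vectors $\xi_i^j=e_j(x^i)b_{x^i}/\rho(x^i)-e_j$. The preceding bounds and (1) imply, for all $w\in\mathcal M$,

$$\mathbb E(\xi_i^j,w)^2\lesssim h^{-d-1}\|w\|^2,\qquad\mathbb E\|\xi_i^j\|^2\lesssim h^{-d-2},\qquad\mathbb E\|\xi_i^j\|^4\lesssim h^{-2d-4}h^{1-d}.\tag{4}$$

*Step 3: low frequencies.* By (4), $\mathbb E(Ze_j,e_k)^2\lesssim ht^2$. Bounding the operator norm by the Frobenius norm gives

$$\Pi Z\Pi=O_P(m\sqrt h\,t)=o_P(t).\tag{5}$$

Next, consider

$$(Ze_j,Ze_k)=\frac1{N^2}\sum_i(\xi_i^j,\xi_i^k)+\frac1{N^2}\sum_{i\ne l}(\xi_i^j,\xi_l^k).$$

The first term has mean $4(Ke_j,e_k)-(e_j,e_k)/N$. Its variance is $O(t^4h^{1-d}/N)$, which is $O(ht^4)$ since $N\gtrsim h^{-d}$.

In the second term, the summands are centered, and they are uncorrelated unless they have the same unordered pair $\{i,l\}$. Conditioning on one sample and using (4), its second moment is at most

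$$2N^{-2}\,\mathbb E(\xi_1^j,\xi_2^k)^2\lesssim N^{-2}h^{-2d-3}\asymp ht^4.$$

Since $1/N\asymp h^{d+2}t^2$, the Frobenius norm now gives

$$\Pi(Z^*Z-4K)\Pi=O_P(m\sqrt h\,t^2)=o_P(t^2).\tag{6}$$

*Step 4: conclusion.* The first claim follows from $Z=2T+\Pi Z\Pi+Z\Pi^\perp$, (3) and (5). For the second, use

$$4T^*T=\Pi Z^*Z\Pi-(\Pi Z\Pi)^*(\Pi Z\Pi)$$

together with (5), (6) and $\|K\Pi^\perp\|\lesssim t^2m^{-1/d}$.

By definition, $\|K\|\le t^2$. For a unit vector $v\in\mathcal V$, (2) gives $\|\sqrt W v\|_2\le\|\sqrt W Rv\|_2+O(ht)$. Taking the supremum shows $t\le\|K\|^{1/2}+O(ht)$. The third claim follows. □

*Proof of Theorem 4.1.* The operator $T+T^*$ is off-diagonal with respect to the splitting defined by $\Pi$. Its extreme eigenvalues are therefore $\pm\|T\|$. Lemma 4.2 gives the two asymptotic formulas, and the remaining claims follow from the sign of $\lambda_{\min}(H)$. □

### 4.2. Norm error

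**Theorem 4.3.** *Assume (A1)–(A3) and $N\ge(1+\varepsilon)N_c$ for a fixed $\varepsilon>0$. Let $U\in\mathcal V$ solve*

$$LU-WU=f.$$

*Then $\|\Phi_N-U\|_2=O(h^2)+o_P(t)$, and*

$$\mathcal E_{\rm norm}^2=\mathcal E_{\rm best}^2+\|U-\Phi^*\|^2+\int_DWU^2+o_P(t^2).$$

The second term on the right is a deterministic bias. The third is the energy of a random oscillation that disappears in $L^2$.

**Corollary 4.4.** *Assume (A1)–(A3), $\mathcal E_{\rm best}>0$, and $\Phi^*\neq0$ almost everywhere. Fix $\nu>0$ and $\varepsilon\in(0,1)$, and put*

$$N_{\rm qo}=\frac1{4\nu\,\mathcal E_{\rm best}^2}\int_D\frac{\kappa\,(\Phi^*)^2}{\rho}\ \asymp\ \frac{n^{1+2/d}}{\mathcal E_{\rm best}^2}.$$

*Consider the event that $\mathcal J_N$ has a unique minimizer and $\mathcal E_{\rm norm}^2\le(1+\nu)\mathcal E_{\rm best}^2$. Its probability tends to one if $N\ge(1+\varepsilon)N_{\rm qo}$, and to zero if $N\le(1-\varepsilon)N_{\rm qo}$.*

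**Remark 4.5.** In [1] the model class is compact. Restricting $\mathcal M$ to a centered ball of fixed radius larger than $\|\Phi^*\|$ does not change the event in Corollary 4.4 for small $h$. Indeed, a quasi-optimal minimizer lies in the interior of the ball, and a local minimizer of a quadratic function is global. So for this loss the exponent $4$ of $\mathcal E_{\rm best}^{-1}$ in [1] improves to $2$ and no further.

**Remark 4.6.** Suppose in addition that $\|\nabla v\|_\infty\lesssim h^{-d/2}\|v\|$ on $\mathcal M$, as for splines, and let $N\asymp N_c$. For the gradient loss, the Hessian is then $I+o_P(1)$ by the matrix Chernoff inequality. The derivative of the empirical functional at $R\Phi^*$ is centered, with second moment $O(h^{-d}/N)=O(h^2)$. On the same samples, the gradient loss therefore has energy error $O_P(h)$, while the error of the strong loss does not tend to zero for $\Phi^*$ as in Corollary 4.4.

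*Proof of Theorem 4.3.* We first record two facts that hold for all $N\ge n$. By (1),

$$\mathbb E\|F-R\Phi^*\|^2\le\frac1N\int\frac{f^2\|a_x\|^2}{\rho}\lesssim h^2t^2.\tag{7}$$

Next, let $w\in\mathcal V$ be deterministic with $\|Lw\|_2\lesssim1$. Then $\|w-Rw\|\lesssim h$. Since $(Rw,v)=\int vLw$ for $v\in\mathcal M$, (1) gives $\|\Pi^\perp Rw\|\lesssim m^{-1/d}$. Using $T^*=T^*\Pi^\perp$ and Lemma 4.2, we get

$$T^*Rw=o_P(t),\qquad\|TRw\|^2=\int Ww^2+o_P(t^2).\tag{8}$$

Now let $t^2\le1/(1+\varepsilon)$. Coercivity of $L-W$ gives $\|U\|\lesssim1$. Hence $\|LU\|_2\lesssim1$ and $\|L(U-\Phi^*)\|_2=\|WU\|_2\lesssim t^2$. For $v\in\mathcal M$,

$$((I-K)RU,v)=(\Phi^*,v)+\int W(U-RU)v,$$

so $(I-K)RU=R\Phi^*+o(t)$. From Lemma 4.2, $T^2=0$ and (8),

$$H(I-T)RU=(I+T^*-T^*T)RU+o_P(t)=R\Phi^*+o_P(t).$$

By Theorem 4.1, $H^{-1}=O_P(1)$. Since $H\Phi_N=F$, (7) yields

$$\Phi_N=RU-TRU+o_P(t).\tag{9}$$

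The range of $T$ lies in that of $\Pi^\perp$, so $\|TRU\|_2=o_P(t)$ by (1). Moreover $\|U-RU\|_2\lesssim h^2$ by (2). This proves the $L^2$ estimate.

By orthogonality and (9),

$$\mathcal E_{\rm norm}^2-\mathcal E_{\rm best}^2=\|R(U-\Phi^*)-TRU+o_P(t)\|^2.$$

The inner product of the first two vectors is $o_P(t^3)$, by (8) with $w=t^{-2}(U-\Phi^*)$. By (A1), $\|R(U-\Phi^*)\|^2=\|U-\Phi^*\|^2+O(h^2t^4)$. Applying (8) with $w=U$ completes the proof. □

*Proof of Corollary 4.4.* By Cauchy–Schwarz, $\int\kappa(\Phi^*)^2/\rho\ge(\int\sqrt\kappa\,|\Phi^*|)^2$. Together with Lemma 3.2 and (1), this gives the order of $N_{\rm qo}$.

The event is impossible for $N<n$, so let $N\ge n$. By Lemma 4.2, (7) and (8), the residual $r=F-HR\Phi^*$ equals $-TR\Phi^*+o_P(t)$. Hence

$$\|r\|^2=(1+o_P(1))\int W(\Phi^*)^2,\qquad\int W(\Phi^*)^2=\nu\,\mathcal E_{\rm best}^2\frac{N_{\rm qo}}N\asymp t^2.$$

A minimizer satisfies $H(\Phi_N-R\Phi^*)=r$. By passing to subsequences, it suffices to treat two cases.

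If $t\to0$, then $H=I+o_P(1)$. Thus $\mathcal E_{\rm norm}^2-\mathcal E_{\rm best}^2=(1+o_P(1))\|r\|^2$, and both claims follow.

If $t$ stays away from zero, then $N/N_{\rm qo}\to0$, because $\mathcal E_{\rm best}\to0$. With probability tending to one, any minimizer has $\mathcal E_{\rm norm}\ge\|r\|/\|H\|\gtrsim t/(1+t)$, and so the event fails. □

### 4.3. Arbitrary densities

We now drop (A3).

**Theorem 4.7.** *Assume (A1) and (A2). The following hold uniformly over all densities $\rho$ and all $N\ge1$.*

1. *$\mathbb E\delta^2\ge(1-o(1))N_*/N$.*
2. *If $\mathbb P[\delta\le1/2]\ge0.99$, then $N\gtrsim n^{1+2/d}$.*

The second statement does not follow from the first, since a large variance may be caused by regions that are rarely sampled. Its proof uses the following lemma, which needs none of (A1)–(A3).

**Lemma 4.8.** *Let a model class contain a unit vector $\phi$ and orthonormal vectors $\psi_1,\dots,\psi_k$. Write $\psi=(\psi_1,\dots,\psi_k)$, and let $|\cdot|$ be the Euclidean norm. Suppose that $\alpha,\beta,\tau>0$ satisfy $|\psi|\le\alpha$ and $|L\psi|\le\beta$ almost everywhere, and*

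$$\tau\beta\operatorname{meas}\{|\phi|<\tau\}+\alpha\|L\phi\|_1\le\frac{\tau k}{20\alpha}.\tag{10}$$

*If $\mathbb P[\delta\le1/2]\ge0.99$ for some density, then $N\ge(\tau k/(340\alpha))^2$.*

*Proof.* Put $w_i=1/(N\rho(x^i))$ and $Y_i=w_i(\phi L\psi+\psi L\phi)(x^i)\in\mathbb R^k$. The coordinates of $\sum_iY_i$ are $2(H\phi,\psi_j)$. On the event $\delta\le1/2$ we therefore have

$$\Big|\sum_iY_i\Big|\le3,\qquad\frac k2\le\sum_j(H\psi_j,\psi_j)\le\alpha\sum_iw_i|L\psi(x^i)|.\tag{11}$$

Pointwise, $|\phi L\psi+\psi L\phi|\ge\tau|L\psi|-g$, where $g=\tau\beta\mathbf 1_{\{|\phi|<\tau\}}+\alpha|L\phi|$. By (10) and Markov's inequality, $\sum_iw_ig(x^i)\le\tau k/(4\alpha)$ with probability at least $0.8$. Hence

$$\mathbb P\Big[\sum_i|Y_i|\ge\frac{\tau k}{4\alpha}\Big]\ge0.79.\tag{12}$$

For i.i.d. random vectors and $j\le N$, Montgomery-Smith [15, Theorem 1] proves

$$\mathbb P\Big[\Big|\sum_{i\le j}Y_i\Big|>s\Big]\le3\,\mathbb P\Big[\Big|\sum_{i\le N}Y_i\Big|>\frac s{10}\Big].$$

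Let $\epsilon_i$ be independent random signs. Given the signs, $\sum\epsilon_iY_i$ is a difference of two partial sums. So (11) gives $\mathbb P[|\sum\epsilon_iY_i|>60]\le0.06$.

Given the $Y_i$, the variable $|\sum\epsilon_iY_i|^2$ has mean $V=\sum|Y_i|^2$ and second moment at most $3V^2$. By the Paley–Zygmund inequality, it is at least $V/2$ with probability at least $1/12$. Thus $\mathbb P[V>7200]\le0.72$.

Consequently the event in (12) intersects $\{V\le7200\}$. On the intersection, Cauchy–Schwarz gives $(\tau k/(4\alpha))^2\le7200N$. □

*Proof of Theorem 4.7.* For the first claim, take $\phi=R\zeta/\|R\zeta\|$ and $\xi(x)=\frac12(\phi(x)b_x+L\phi(x)a_x)$. Then $H\phi$ is the sample average of $\xi/\rho$ and has mean $\phi$. Therefore

$$N\,\mathbb E\delta^2\ge\int\frac{\|\xi\|^2}{\rho}-1\ge\Big(\int\|\xi\|\Big)^2-1.$$

By (A1), $\|\zeta-R\zeta\|\lesssim h^{-d/2}$, so $\int\sqrt\kappa\,\phi=\|R\zeta\|=(2-o(1))\sqrt{N_*}$. Moreover,

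$$\int|L\phi|\,\|a_x\|\le\|L\phi\|_2\Big(\sum_{j\le n}\lambda_j^{-1}\Big)^{1/2}=h^{-1}o(\sqrt n)=o(\sqrt{N_*}).$$

Hence $\int\|\xi\|\ge(1-o(1))\sqrt{N_*}$, which proves the claim.

For the second claim, apply Lemma 4.8 to the vectors $e_j$ with $j>n/2$ and to $\phi=R\varphi_1/\|R\varphi_1\|$. By (1) we may take $k\asymp h^{-d}$, $\alpha\asymp h^{1-d/2}$ and $\beta\asymp k/\alpha\asymp h^{-1-d/2}$.

The functions $\phi$ converge in $L^2$ to a positive function. For a small fixed $\tau$, the first term of (10) is thus at most half of the right-hand side. The second term is $O(h^{-d/2})=o(k/\alpha)$. The lemma gives $N\gtrsim h^{-d-2}$. □

## 5. Model Problems

### 5.1. The Poisson equation

Let $L=-\Delta$, $\mathcal M=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ and $\Sigma_n=\lambda_1+\dots+\lambda_n$. The *torsion function* $\omega\in H_0^1(D)$ solves $-\Delta\omega=1$, and $P(D)=\int\omega$ is the torsional rigidity.

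**Corollary 5.1.** *In this setting, as $n\to\infty$,*

$$N_c(1/|D|)\sim\frac{\Sigma_n}{4\lambda_1},\qquad N_*\sim\frac{P(D)}{4|D|}\Sigma_n,\qquad\rho_*\to\frac{\omega}{P(D)}\ \text{ in }L^1(D).$$

*Suppose the samples are uniform and $N\sim\gamma\Sigma_n/(4\lambda_1)$ with $\gamma>1$. Then $\Phi_N$ converges in $L^2(D)$, in probability, to the solution of the Helmholtz problem*

$$-\Delta U-\frac{\lambda_1}{\gamma}U=f,\qquad U|_{\partial D}=0.$$

*Proof.* Here $\kappa=\sum_{j\le n}\lambda_j\varphi_j^2$. The local Weyl law [16] states that $\sum_{\lambda_j\le\lambda}\varphi_j(x)^2\sim c_d\lambda^{d/2}$ for each $x\in D$, with $c_d>0$ depending only on $d$. Summation by parts gives $\kappa(x)\sim\frac d{d+2}c_d\lambda_n^{1+d/2}$.

By (1), dominated convergence and $\int\kappa=\Sigma_n$, we obtain $|D|\kappa/\Sigma_n\to1$ in every $L^s$ with $s<\infty$. This gives the limits of $N_*$ and $\rho_*$. The Sobolev embedding gives $|\int gvw|\lesssim\|g\|_d\|v\|\|w\|$, which yields the formula for $N_c$. It also shows that $W\to\lambda_1/\gamma$ as operators from $\mathcal V$ to $\mathcal V^*$. Theorem 4.3 now applies. □

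On $(0,\pi)$, the threshold is asymptotic to $n^3/12$ for uniform samples. The limiting optimal density is $6x(\pi-x)/\pi^3$, and $N_*\sim\pi^2n^3/144$. Importance sampling therefore saves less than $18\%$. The example in the introduction is the case $\gamma=2$, $f=\sin x$.

### 5.2. Ground state computation

The method in [1] takes its name from the sampled minimization of a Rayleigh quotient. For general $L$, let $E_j^N$ be the $j$-th min–max value on $\mathcal M$ of

$$\frac{\sum_iv(x^i)Lv(x^i)/\rho(x^i)}{\sum_iv(x^i)^2/\rho(x^i)}.$$

**Theorem 5.2.** *Assume (A1)–(A3) and $N\gtrsim N_c$. Fix $j$, and let $\mu_j$ be the $j$-th Dirichlet eigenvalue of $L-W$. Then $E_j^N=\mu_j+o_P(1)$. For uniform samples in the setting of Section 5.1,*

$$E_j^N=\lambda_j-\frac{\Sigma_n}{4N}+o_P(1).$$

*Proof.* By (A2), (A3) and the matrix Chernoff inequality, as in [2],

$$\frac1N\sum_i\frac{v(x^i)^2}{\rho(x^i)}=(1+o_P(1))\|v\|_2^2$$

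uniformly on $\mathcal M$. Substitute $w=(I+T)v$. Since $t\lesssim1$, this map and its inverse $I-T$ are $O_P(1)$. By (1), $\|v-w\|_2=o_P(1)\|w\|$. Lemma 4.2 gives

$$(Hv,v)=\|w\|^2-\|Tv\|^2+o_P(1)\|w\|^2=\|w\|^2-\int Ww^2+o_P(1)\|w\|^2.$$

For bounded $E$, put $Q_E(w)=\|w\|^2-\int(W+E)w^2$. Then, uniformly on $\mathcal M$,

$$(Hv,v)-\frac EN\sum_i\frac{v(x^i)^2}{\rho(x^i)}=Q_E(w)+o_P(1)\|w\|^2.$$

The numbers $\mu_j$ are bounded, since $\|W\|_\infty\lesssim1$. Fix $\varepsilon>0$.

Let $E=\mu_j-\varepsilon$. On a subspace of $\mathcal M$ of codimension at most $j-1$, we have $Q_E(w)\ge\varepsilon\|w\|_2^2$. Since also $Q_E(w)\ge\|w\|^2-C\|w\|_2^2$, it follows that $Q_E(w)\ge c\|w\|^2$ there, with $c>0$.

Let $E=\mu_j+\varepsilon$. On the span of the first $j$ eigenfunctions of $L-W$, we have $Q_E(w)\le-c\|w\|^2$ and $\|Lw\|_2\lesssim\|w\|$. By (A1), the image of this span under $R$ has dimension $j$, and the inequality persists on it with $c/2$.

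The min–max principle now gives $|E_j^N-\mu_j|\le\varepsilon$ with probability tending to one. The last formula follows from $\|W-\Sigma_n/(4N)\|_d\to0$, as in Corollary 5.1. □

### 5.3. Sparse classes in high dimensions

The factor $n^{2/d}$ might suggest that the problem fades in high dimensions. It does not for the sparse classes used there. Let $L=-\Delta$ on $(0,\pi)^d$, and consider the hyperbolic cross

$$\mathcal M=\operatorname{span}\Big\{\prod_{l=1}^d\sin(j_lx_l):\ j\in\mathbb N^d,\ j_1\cdots j_d\le J\Big\},\qquad n\asymp J(\log J)^{d-1}.$$

**Corollary 5.3.** *Fix $d$ and let $J$ be large. If $\mathbb P[\delta\le1/2]\ge0.99$ for some density, then*

$$N\gtrsim J^3\asymp\frac{n^3}{(\log n)^{3(d-1)}}.$$

*Proof.* In Lemma 4.8, take $\phi=\varphi_1/\|\varphi_1\|$ and the normalized modes with indices $(j_1,1,\dots,1)$, where $J/2<j_1\le J$. Then $k\asymp J$, $\alpha\asymp J^{-1/2}$ and $\beta\asymp k/\alpha\asymp J^{3/2}$. Condition (10) holds for a small fixed $\tau$ and large $J$. □

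## 6. Assessment and Outlook

For the strong Dirichlet loss on quasi-uniform linear classes, the results settle how far the estimates of [1] can be improved. With densities bounded from below, quasi-optimality holds from order $n^{1+2/d}\mathcal E_{\rm best}^{-2}$ samples, and fewer do not suffice under the assumptions of Corollary 4.4. The near-linear RIP sample sizes of least squares theory are unattainable for every density. Stability is also not a sign of accuracy: for a fixed RIP constant $0<\delta<1$, the method solves an equation perturbed by a potential of relative size $\delta^2$.

The analysis has three restrictions. First, the sharp constants in probability use (A3). Without it, we have proved the sharp lower bound only in mean square, and the correct order in probability. Second, the dimension $d$ is fixed. Third, the samples are independent and carry importance weights, so structured quadrature and weights fitted to the whole sample are not covered.

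A nonlinear class that contains one of our spaces inherits the failure of the RIP and the unboundedness of $\mathcal J_N$. It remains open whether local minimizers over tensor networks or neural networks obey a similar limit equation, with $\kappa$ computed from the tangent space.

## References

[1] M. Eigel, R. Schneider, P. Trunschke, S. Wolf. Variational Monte Carlo — bridging concepts of machine learning and high-dimensional partial differential equations. *Adv. Comput. Math.* 45 (2019). Numbering refers to the arXiv version of October 2018.

[2] A. Cohen, M. A. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13 (2013).

[3] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3 (2017).

[4] M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. *ESAIM Math. Model. Numer. Anal.* 56 (2022).

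[5] B. Adcock, J. M. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. *NeurIPS* (2023).

[6] Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. *ICLR* (2022).

[7] A. Langer. Non-uniqueness of solutions in neural variational methods. arXiv:2605.08877 (2026).

[8] C. G. Makridakis. Variational principles and machine learning: a numerical analysis and PDE perspective. arXiv:2611.34314 (2026).

[9] R. Katende. Non-asymptotic variational learning for monotone nonlinear multiscale elliptic equations: scale-robust primal-dual bounds and strong-form statistical ill-conditioning. arXiv:2607.15702 (2026).

[10] C. J. Umrigar, K. G. Wilson, J. W. Wilkins. Optimized trial wave functions for quantum Monte Carlo calculations. *Phys. Rev. Lett.* 60 (1988).

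[11] M. P. Nightingale, V. Melik-Alaverdian. Optimization of ground- and excited-state wave functions and van der Waals clusters. *Phys. Rev. Lett.* 87 (2001).

[12] G. Bal. Homogenization with large spatial random potential. *Multiscale Model. Simul.* 8 (2010).

[13] D. Cioranescu, F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II. Pitman (1982).

[14] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).

[15] S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14 (1993).

[16] T. Carleman. Propriétés asymptotiques des fonctions fondamentales des membranes vibrantes. *C. R. 8ème Congrès des Mathématiciens Scandinaves*, Stockholm (1934).
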